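# Balanced Error and AUC Are Immune to Many Unknown Label Corruptions at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Labels often come from several sources, each of which corrupts them in its own way. Menon et al. (2015) proved that under one mutual contamination with noise rates $\alpha+\beta<1$, balanced error and AUC can be optimised without knowing the rates. We extend this theorem to $m$ sources with arbitrary unknown rates, and determine the minimax regret up to absolute constants. First, immunity survives, up to an unavoidable global sign, even when sources are useless or reversed and each gives only two examples of each label. Second, the sources can be merged into one corrupted distribution suitable for class-probability estimation. Third, for a class of dimension $d$ and the worst clean distribution, knowing the rates saves only a constant factor in sample size when $m=O(d)$. For larger $m$, the greatest possible saving is of order $\sqrt{m/d}$.

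## 1. Learning from differently corrupted sources

A training set is often assembled from the work of many annotators, hospitals or labelling heuristics. Some of these sources are careful, some are close to random, and some have the two classes the wrong way round. We usually know which source produced an example, but not how reliable that source is.

For a single source, Menon et al. (2015) showed that reliability need not be known. Under mutual contamination (Scott et al., 2013), the corrupted balanced error (BER) and area under the ROC curve (AUC) are affine in their clean versions, with slope $\kappa=1-\alpha-\beta>0$. One can apply their theorem to several sources by pooling them, but the slope is then the *average* of the individual slopes $\kappa_j$. Poor sources dilute good ones, and reversed sources cancel them. A learner who knew the $\kappa_j$ would instead reweight the sources. Does immunity extend to this setting? And how much is lost by not knowing the weights?

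We answer both questions. Suppose source $j$ gives on the order of $n_j$ examples of each label, and put

$$I=\sum_{j=1}^m n_j\kappa_j^2,\qquad I_0=\frac{(\sum_j n_j\kappa_j)^2}{\sum_j n_j},\qquad n_{\rm eff}(\delta)=I_0+\frac{I^2\delta^2}{m+I\delta^2}.\tag{1}$$

Here $I_0$ is the information available to pooling, and $I\ge I_0$ is the information available with known weights. Let $\delta$ be the advantage over random guessing of the best predictor in a class of dimension $d$.

First, one criterion, with no tuning parameters, attains clean BER or AUC regret of order
$$\min\Big\{\delta,\ \sqrt{d/n_{\rm eff}(\delta)}\Big\}$$
up to a global sign. The sign is also recovered if no source is reversed (§3). Second, the same quantity $n_{\rm eff}$ governs surrogate regret bounds for class-probability estimation (§4). Third, no learner attains a better rate, and this tells us when the noise rates are worth knowing (§5).

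The setting of Menon et al. is the case $m=1$. We assume neither separability nor anchor points, and no instance is labelled twice. Proofs are in the appendices.

## 2. Background and problem setup

Let $D$ be a clean distribution on $\mathcal X\times\{\pm1\}$ with class-conditionals $P,Q$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\|\cdot\|$ for the Euclidean norm and $x_+=\max\{x,0\}$.

### 2.1. Classifiers, scorers, and comparisons

A *comparison* is a function $h\colon\mathcal X^2\to\{-1,0,1\}$ with $h(x,x')=-h(x',x)$. Its *advantage* is $\Delta(h)=\mathbb E_{P\times Q}\,h$. A classifier $f\colon\mathcal X\to\{\pm1\}$ and a scorer $s\colon\mathcal X\to\mathbb R$ define comparisons

$$h_f(x,x')=\tfrac12\big(f(x)-f(x')\big),\qquad h_s(x,x')=\operatorname{sign}\big(s(x)-s(x')\big),$$

where $\operatorname{sign}0=0$. The BER is the mean of the two class-wise error rates. The AUC is the probability that a positive outscores a negative, with ties counting one half. Hence

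$$\Delta(h_f)=1-2\,\mathrm{BER}^D(f),\qquad \Delta(h_s)=2\,\mathrm{AUC}^D(s)-1.$$

Fix a class $\mathcal H$ of comparisons, countable so as to avoid questions of measurability. We say it has *dimension* $d\ge1$ if its covering numbers satisfy

$$\mathcal N(\mathcal H,L^2(\Lambda),\varepsilon)\le(4/\varepsilon)^d\qquad(0<\varepsilon\le2)\tag{2}$$

for every finitely supported probability measure $\Lambda$ on $\mathcal X^2$. By Haussler (1995), a class of sets of VC dimension $V\geq1$ has $L^1$ covering numbers at most $e(V+1)(2e/\varepsilon)^V$. So we may take $d=CV$ for classifiers of VC dimension $V$. The same holds for scorers whose sets $\{(x,x'):s(x)>s(x')\}$ have VC dimension $V$, such as linear scorers on $\mathbb R^V$.

### 2.2. Learning from several contaminated sources

Source $j\in\{1,\dots,m\}$ has unknown rates $\alpha_j,\beta_j\in[0,1]$ and class-conditionals

$$P_j=(1-\alpha_j)P+\alpha_jQ,\qquad Q_j=\beta_jP+(1-\beta_j)Q.$$

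Its *reliability* is $\kappa_j=1-\alpha_j-\beta_j\in[-1,1]$, and it is *reversed* if $\kappa_j<0$. We call $(\kappa_1,\dots,\kappa_m)$ the *profile*.

A *pair* from source $j$ is a draw from $P_j\times Q_j$. Ordinary labelled samples yield independent pairs once we condition on the labels and match positives with negatives. A *fold* consists of $n_j\ge1$ pairs from each source $j$, all independent. We use two or three independent folds. Table 1 collects the notation.

| Quantity | Definition |
|---|---|
| Signal vector | $\theta_j=\sqrt{n_j}\,\kappa_j$ |
| Pooling direction | $v_j=(n_j/\sum_l n_l)^{1/2}$ |
| Total information | $I=\lVert\theta\rVert^2$ |
| Pooled information | $I_0=\langle v,\theta\rangle^2$ |
| First-fold statistic, from pairs $Z_{ji}$ | $A_j(h)=n_j^{-1/2}\sum_{i=1}^{n_j}h(Z_{ji})$ |
| The same on the second and third folds | $B_j(h)$ and $w_j(h)$ |

*Table 1.* Quantities associated with $m$ corrupted sources.

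Exchanging $P$ with $Q$, and every $(\alpha_j,\beta_j)$ with $(1-\alpha_j,1-\beta_j)$, leaves the law of the data unchanged. If reversed sources are allowed, a predictor can therefore only be learned up to sign. Accordingly, we define

$$\Delta^*=\sup_{h\in\mathcal H}|\Delta(h)|,\qquad \mathrm{regret}(h)=\Delta^*-|\Delta(h)|.$$

The better of a predictor and its negation is within $\mathrm{regret}(h)/2$ of the best clean BER or AUC in the class.

### 2.3. Special cases and two baselines

The model includes annotators with individual class-conditional flip probabilities. It also includes positive and unlabelled data from sites of differing prevalence, for which $\alpha_j=0$.

For a fixed unit vector $u$, maximising $|\langle u,A(h)\rangle|$ gives expected regret at most $C\sqrt d/|\langle u,\theta\rangle|$, by Proposition 1 and Lemma 7. *Pooling* takes $u=v$ and guarantees $C\sqrt{d/I_0}$. The *oracle* takes $u=\theta/\|\theta\|$ and guarantees $C\sqrt{d/I}$.

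## 3. BER and AUC are immune to heterogeneous corruption

We begin with an identity in expectation, and then show that it can be exploited uniformly over $\mathcal H$.

### 3.1. Products within a source are immune

**Proposition 1.** *Pick any $D$ and any rates $\alpha_j,\beta_j\in[0,1]$. Then, for every comparison $h$,*
$$\mathbb E\,A(h)=\Delta(h)\,\theta,\qquad \mathbb E\,\langle A(h),B(h)\rangle=I\cdot\Delta(h)^2.$$

The first identity restates the theorem of Menon et al. source by source. In the second, sources cannot cancel. Unless every $\kappa_j$ vanishes, the maximisers of the expected product are exactly the maximisers of $|\Delta|$.

### 3.2. One criterion adapts to the unknown rates

The product is noisier than the pooled average, so we combine the two. Let $\hat h$ maximise over $\mathcal H$ the criterion

$$\Phi(h)=|\langle v,A(h)\rangle|+\sqrt{m+\langle A(h),B(h)\rangle_+}\,.\tag{3}$$

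A maximiser exists because $\Phi$ takes finitely many values. The criterion involves neither the rates, nor $d$, nor $\Delta^*$. Our main result says that it is uniformly close to an increasing function of $|\Delta(h)|$, with an error that does not grow with the number of sources.

**Proposition 2 (main result).** *Pick any $D$, any $m\ge1$, any $n_j\ge1$, any rates $\alpha_j,\beta_j\in[0,1]$, and any $\mathcal H$ of dimension $d$. Let $\varphi(t)=\sqrt{I_0}\,t+\sqrt{m+It^2}$. Then*

$$\mathbb E\sup_{h\in\mathcal H}\big|\Phi(h)-\varphi(|\Delta(h)|)\big|\le C\sqrt d,\tag{4}$$

*and consequently*

$$\mathbb E\,\mathrm{regret}(\hat h)\le\min\Big\{\Delta^*,\ C\sqrt{d/n_{\rm eff}(\Delta^*)}\Big\}.\tag{5}$$

Up to constants, (5) is never worse than the guarantee for pooling. It equals the guarantee for the oracle whenever $I\Delta^{*2}\ge m$.

Two examples show the gain. Suppose one source is clean, the other $m-1$ are pure noise, $n_j=n$ and $m\le d$. Pooling guarantees order $\sqrt{dm/n}$. Equation 5 gives order $\sqrt{d/n}$, as if the clean source had been pointed out to us.

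Next suppose half the sources are clean, half are perfectly reversed, and $n_j=1$. The pooled criterion has mean zero for every $h$, and each source gives only two pairs in all. Nevertheless, the expected regret of $\hat h$ is at most $C(d/m)^{1/4}$ for every $D$.

### 3.3. The sign is free when no source is reversed

If $\alpha_j+\beta_j\le1$ for all $j$, a third fold determines the sign. Let $w=w(\hat h)$ and $\chi(x)=\operatorname{sign}(x)\big(\sqrt{m+|x|}-\sqrt m\big)$. Put $\sigma=1$ if

$$\langle v,w\rangle+\chi\Big(\sum_j w_j|w_j|\Big)\tag{6}$$

is nonnegative, and $\sigma=-1$ otherwise.

**Corollary 3.** *In the setting of Proposition 2, suppose every $\kappa_j\ge0$. Then*
$$\mathbb E\big[\Delta^*-\Delta(\sigma\hat h)\big]\le C\min\Big\{\Delta^*,\ \sqrt{d/n_{\rm eff}(\Delta^*)}\Big\}.$$

**Relation to existing work.** For one source, the first identity of Proposition 1 is Proposition 1 and Corollary 3 of Menon et al. (2015). Its BER form for label flips goes back to Blum & Mitchell (1998). Charoenphakdee et al. (2019) extended it to symmetric surrogate losses. Xie et al. (2024) optimise AUC from several mixtures whose order by class proportion is given.

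Multiplying independent estimates is a standard way to estimate a quadratic functional (cf. Bickel & Ritov, 1988). The work in Proposition 2 lies in bounding the product uniformly, without logarithmic factors and for arbitrarily small $n_j$ (Lemma 9). That proof borrows from Mendelson (2016) the idea of separating a vector's few large coordinates from a flat remainder.

## 4. Class-probability estimation from merged sources

Maximising (3) over a rich class may be impractical. However, any *pilot* comparison with positive advantage, perhaps learned from a small class, lets us merge the sources. We can then run ordinary class-probability estimation.

Given a nonzero $u\in\mathbb R^m$, let $p_j\propto|u_j|\sqrt{n_j}$ sum to one. Define $D_u$ as follows: choose source $j$ with probability $p_j$, draw an example from it with base rate $1/2$, and flip the label if $u_j<0$. A fold becomes a weighted sample for $D_u$ by giving weight $p_j/n_j$ to each pair from source $j$. Its effective size is $n_u=(\sum_jp_j^2/n_j)^{-1}$.

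Recall that a loss $\ell$ with link $\psi$ is *strongly proper composite with modulus $\lambda$* if predicting $\psi(\hat\eta)$ at class-probability $\eta$ has conditional regret at least $\frac\lambda2(\eta-\hat\eta)^2$ (Agarwal, 2014). In this section only, regrets are relative to all measurable predictors.

**Proposition 4.** *Suppose $I>0$ and $\sum_jn_j\kappa_j\ge0$. Fix a comparison $h_0$ with $t=\Delta(h_0)>0$, chosen without using the third fold. Let $w=w(h_0)$ and $u=v+w/\|w\|$, with $0/0=0$. With probability at least $1-C/(It^2)$, the distribution $D_u$ is a mutual contamination of $D$ with reliability $\kappa_u>0$ satisfying*
$$n_u\kappa_u^2\ge n_{\rm eff}(t)/32.$$
*On this event, for every such loss $\ell$ and every scorer $s$,*
$$\max\big\{2\,\mathrm{regret}^D_{\rm BER}(f),\ \mathrm{regret}^D_{\rm AUC}(s)\big\}\le32\sqrt{\frac{n_u\cdot\mathrm{regret}^{D_u}_\ell(s)}{\lambda\cdot n_{\rm eff}(t)}},$$
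*where $f$ thresholds $s$ at $\psi(1/2)$.*

Thus an estimator with $\ell$-regret of order $d/n_u$ has clean regret of order $\sqrt{d/(\lambda\, n_{\rm eff}(t))}$.

**Relation to existing work.** Proposition 4 carries Proposition 2 and Corollary 4 of Menon et al. (2015) over to many sources, and uses them in its last step. Combining sources of *known* quality was studied by Crammer et al. (2005), by van Rooyen & Williamson (2018), and for mutual contamination by Scott & Zhang (2020). The oracle of §2.3 belongs to this line of work. The idea of judging annotators by their agreement with a learned model appears in Dekel & Shamir (2009) and Khetan et al. (2018). Our argument does not require any individual weight to be accurate.

## 5. When are the corruption parameters worth knowing?

We now show that the gap between (5) and the oracle is inherent. In this section $n_j=n$ for all $j$. For $0\le\mu\le\nu\le1$ with $\nu>0$, consider profiles satisfying

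$$\frac1m\sum_j\kappa_j\ge\mu,\qquad\frac1m\sum_j\kappa_j^2\ge\nu^2,\tag{7}$$

and evaluate (1) at $I_0=mn\mu^2$ and $I=mn\nu^2$.

### 5.1. The rate is minimax optimal

**Proposition 5.** *Let $V\ge4$. Let $\mathcal H$ come from classifiers that shatter $V$ points, or from scorers that realise every strict order on $V$ points. Pick any $m,n\ge1$ and $\delta\in(0,1]$. Consider any learner that sees three folds and returns a classifier or scorer respectively, not necessarily from the class.*

*(i) For some $D$ with $\delta/4\le\Delta^*\le\delta$ and some rates satisfying (7), its expected regret is at least*
$$c\min\Big\{\delta,\ \sqrt{V/n_{\rm eff}(\delta)}\Big\}.$$

*(ii) If $\mu\ge\nu^2$, this remains true when no source may be reversed.*

*(iii) If the learner is told all the rates, (i) holds with $I$ in place of $n_{\rm eff}(\delta)$, and with no source reversed.*

*(iv) If each source instead gives just one pair in total and $m\ge32$, the expected regret is at least $c\delta$ for some such $D$ and some rates with $\sum_j\kappa_j^2\ge m/4$.*

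The function $n_{\rm eff}$ increases in $I_0$, $I$ and $\delta$, and $n_{\rm eff}(\delta/4)\ge n_{\rm eff}(\delta)/16$. So for VC classes and for linear scorers, (i) matches Proposition 2 simultaneously in $m,n,V,\delta,\mu$ and $\nu$.

The condition in (ii) loses nothing, because $\kappa_j\ge\kappa_j^2$ on $[0,1]$. Hence Corollary 3 is optimal too. Part (iv) shows that two pairs per source cannot be reduced to one.

### 5.2. Ignorance is free up to about $d$ sources

**Corollary 6.** *Let $\mathcal H$ come from classifiers of VC dimension $V\ge4$, or from linear scorers on $\mathbb R^V$ with $V\ge4$. Over all $D$ and all rates satisfying (7), the minimax expected regret is, up to absolute constants,*

$$\min\bigg\{1,\ \sqrt{\frac V{I_0}},\ \sqrt{\frac{V+\sqrt{Vm}}{I}}\bigg\}\quad\text{for unknown rates},\qquad\min\bigg\{1,\ \sqrt{\frac VI}\bigg\}\quad\text{for known rates}.$$

*If $\mu\ge\nu^2$, the same holds when no source may be reversed.*

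For $m=O(V)$, the two expressions agree up to constants. For larger $m$, ignorance multiplies the required sample size by a factor of order at most $\sqrt{m/V}$. This factor is attained at $\mu=0$. It is also attained without reversed sources, at $\mu=\nu^2=\sqrt{V/m}$.

**Relation to existing work.** Lower bounds for known corruptions appear in van Rooyen & Williamson (2018). An effective signal of the form $I^2\delta^2/(m+I\delta^2)$ is familiar from singular vector estimation and Gaussian clustering (Cai & Zhang, 2018; Ndaoud, 2022), and that analogy suggested our rate. The proof combines Assouad's method (Tsybakov, 2009) with the usual second-moment calculation for mixtures (Ingster & Suslina, 2003). We know of no earlier matching bounds for BER or AUC with unknown, unordered, source-dependent rates.

## 6. Conclusion

The immunity of BER and AUC extends from one unknown corruption to arbitrarily many, and its statistical cost is described, up to constants, by $n_{\rm eff}$.

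Two questions remain. We have not shown that (3) can be maximised efficiently. Also, our lower bound concerns equal sample sizes and the worst profile satisfying (7), and particular profiles may admit faster rates.

---

# Proofs

## A. Helper results

Write $a(h)=A(h)-\mathbb EA(h)$ and $b(h)=B(h)-\mathbb EB(h)$. These are independent copies of one process. In §A.1 and §A.2 we enlarge $\mathcal H$ to $\mathcal H\cup(-\mathcal H)\cup\{0\}$. This preserves (2) with $3d$ in place of $d$.

We use five standard facts. The first four can be found in Vershynin (2018).

- **Symmetrisation.** For independent $Z_i$, bounded functions $F_{h,i}$ and independent standard normal $\gamma_i$,
$$\mathbb E\sup_h\Big|\sum_i\big(F_{h,i}(Z_i)-\mathbb EF_{h,i}(Z_i)\big)\Big|\le C\,\mathbb E\sup_h\Big|\sum_i\gamma_iF_{h,i}(Z_i)\Big|.$$
- **Dudley's inequality.** A centred Gaussian process has expected supremum at most $C\int_0^{\rm diam}\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon$, where covering numbers are taken in its $L^2$ metric.
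- **Sudakov–Fernique inequality.** If centred Gaussian processes satisfy $\mathbb E(G_h-G_{h'})^2\le\mathbb E(G'_h-G'_{h'})^2$ for all $h,h'$, then $\mathbb E\sup G\le\mathbb E\sup G'$.
- **McDiarmid's inequality.** A function of independent variables with bounded differences $c_i$ exceeds its mean by $t$ with probability at most $\exp(-2t^2/\sum c_i^2)$.
- **Lévy's Brownian motion** (see Schoenberg, 1938). Every Euclidean space carries a centred Gaussian process with $\mathbb E(W_x-W_y)^2=\|x-y\|$.

### A.1. Linear statistics and the shape of the noise

**Lemma 7.** *For a unit vector $u$, let $S(u)=\sup_h|\langle u,a(h)\rangle|$. Then $\mathbb ES(u)\le C\sqrt d$, and $\mathbb P(S(u)>\mathbb ES(u)+t)\le e^{-t^2/2}$ for $t\ge0$.*

*Proof.* After symmetrisation, and given the data, we have the Gaussian process $\sum_{j,i}\gamma_{ji}u_jn_j^{-1/2}h(Z_{ji})$. Its metric is $L^2(\Lambda)$, where the probability measure $\Lambda$ puts mass $u_j^2/n_j$ on $Z_{ji}$. Dudley's inequality and (2) give the first claim.

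Changing $Z_{ji}$ changes $S(u)$ by at most $2|u_j|/\sqrt{n_j}$. The squares of these numbers sum to $4$, so McDiarmid's inequality gives the second claim. ∎

**Lemma 8.** *Let $K=\{x\in\mathbb R^m:\sum_jx_j^4\le5\cdot7^4m\}$. Then*
$$\mathbb E\sup_h\|a(h)\|\le C(\sqrt d+\sqrt m),\qquad\mathbb E\sup_h\operatorname{dist}(a(h),K)\le C\sqrt d.$$

*Proof.* Let $\|x\|_{(k)}$ be the Euclidean norm of the $k$ coordinates of $x$ largest in absolute value. Put $l_k=k\log(em/k)\ge k$ for $1\le k\le m$, and $l_0=0$.

For each support of size $k$, take a $1/2$-net of its unit sphere with at most $5^k$ points. The union $\mathcal U_k$ of these nets has at most $\binom mk5^k\le e^{3l_k}$ points, and
$$\sup_h\|a(h)\|_{(k)}\le2\max_{u\in\mathcal U_k}S(u).$$
By Lemma 7, this maximum exceeds $C\sqrt d+\sqrt{8l_k}+t$ with probability at most $e^{3l_k-4l_k-t^2/2}\le e^{-k}e^{-t^2/2}$. Summing over $k$ and integrating over $t$ shows that
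$$T=\max_{1\le k\le m}\Big(\sup_h\|a(h)\|_{(k)}-6\sqrt{l_k}\Big)_+$$
satisfies $\mathbb ET\le C\sqrt d$. Taking $k=m$ gives the first claim.

Let $k_0$ be the largest $k\in\{0,\dots,m\}$ with $l_k\le T^2$. For every $h$, the $k_0$ largest coordinates of $a(h)$ have norm at most $7T$. For $k>k_0$, the $k$th largest coordinate is at most $(T+6\sqrt{l_k})/\sqrt k\le7\sqrt{\log(em/k)}$ in absolute value. Moreover,
$$\sum_{k=1}^m\log^2(em/k)\le m\int_0^1\log^2(e/x)\,dx=5m.$$
So setting the $k_0$ largest coordinates to zero gives a point of $K$. Hence $\operatorname{dist}(a(h),K)\le7T$ for all $h$. ∎

### A.2. A uniform bound for the product

**Lemma 9.** $\ \mathbb E\sup_h|\langle a(h),b(h)\rangle|\le C(d+\sqrt{dm})$.

*Proof.* Let $\bar b(h)$ be the Euclidean projection of $b(h)$ onto the convex set $K$. By Cauchy–Schwarz, independence of the folds and Lemma 8,
$$\mathbb E\sup_h|\langle a(h),b(h)-\bar b(h)\rangle|\le C(\sqrt d+\sqrt m)\sqrt d.$$

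It remains to bound $\langle a(h),\bar b(h)\rangle$. Condition on the second fold and symmetrise the first. This gives
$$\mathbb E\sup_h|\langle a(h),\bar b(h)\rangle|\le C\,\mathbb E\sup_hG_h,\qquad G_h=\sum_{j,i}\gamma_{ji}\,n_j^{-1/2}\,\bar b_j(h)\,h(Z_{ji}).$$
We dropped the absolute value at the cost of a factor $2$, since $G$ is symmetric and $G_0=0$.

Now condition on both folds, and define
$$\rho_j(h,h')^2=\frac1{n_j}\sum_i(h-h')(Z_{ji})^2\le4,\qquad\rho(h,h')^2=\frac1m\sum_j\rho_j(h,h')^2.$$
Write $\bar b_j(h)h-\bar b_j(h')h'=(\bar b_j(h)-\bar b_j(h'))h+\bar b_j(h')(h-h')$. Then
$$\begin{aligned}\mathbb E_\gamma(G_h-G_{h'})^2&\le2\|\bar b(h)-\bar b(h')\|^2+2\sum_j\bar b_j(h')^2\rho_j^2\\&\le2\|b(h)-b(h')\|^2+2\Big(\sum_j\bar b_j(h')^4\Big)^{1/2}\Big(\sum_j\rho_j^4\Big)^{1/2}\\&\le2\|b(h)-b(h')\|^2+Cm\,\rho(h,h').\end{aligned}$$
The second line uses that projection onto a convex set is a contraction. The third uses $\bar b(h')\in K$ and $\sum_j\rho_j^4\le4m\rho^2$.

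The distance $\rho$ is an $L^2(\Lambda)$ distance for a finitely supported probability measure, and so is Euclidean. Hence there is a centred Gaussian process $W$ with $\mathbb E(W_h-W_{h'})^2=\rho(h,h')$. By (2) and Dudley's inequality,
$$\mathbb E\sup_hW_h\le C\int_0^{\sqrt2}\sqrt{d\log(4/\varepsilon^2)}\,d\varepsilon\le C\sqrt d.$$

Let $\gamma'$ be a standard normal vector in $\mathbb R^m$, independent of everything else. Compare $G_h$ with $\sqrt2\langle\gamma',b(h)\rangle+\sqrt{Cm}\,W_h$ by the Sudakov–Fernique inequality:
$$\mathbb E_\gamma\sup_hG_h\le\sqrt2\,\mathbb E_{\gamma'}\sup_h\langle\gamma',b(h)\rangle+C\sqrt{dm}.$$
Finally, average over the data. For fixed $\gamma'$, Lemma 7 bounds the expected supremum on the right by $C\sqrt d\,\|\gamma'\|$. Since $\mathbb E\|\gamma'\|\le\sqrt m$, the result follows. ∎

### A.3. Moments for a fixed comparison

**Lemma 10.** *Fix $h$, and let $t=\Delta(h)$ and $w=w(h)$. The $w_j$ are independent, with mean $t\theta_j$ and variance at most $1$. Both $w_j^2$ and $w_j|w_j|$ have variance at most $C(1+t^2\theta_j^2)$. If $t\kappa_j\ge0$, then $\mathbb E\,w_j|w_j|\ge t^2\theta_j^2$.*

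*Proof.* The mean is given by Proposition 1. The variable $\xi=w_j-t\theta_j$ is a normalised sum of independent, centred, bounded variables, with $\mathbb E\xi^2\le1$ and $\mathbb E\xi^4\le C$. For $F(x)=x^2$ or $F(x)=x|x|$,
$$|F(w_j)-F(t\theta_j)|\le|\xi|\,(2|t\theta_j|+|\xi|).$$
This gives the variance bounds.

Now let $t\kappa_j\ge0$. A $\{-1,0,1\}$-valued variable with mean $t\kappa_j$ can be generated by returning $1$ with probability $t\kappa_j$, and a symmetric variable otherwise. So $\sqrt{n_j}\,w_j$ has the law of $J+Y$, where $J\sim\mathrm{Bin}(n_j,t\kappa_j)$ and $Y$ is symmetric given $J$.

For $y\ge0$, the average of $x|x|$ over $x=J\pm y$ equals $J^2+y^2$ if $y\le J$, and $2Jy$ otherwise. Both are at least $J^2$. Hence $n_j\,\mathbb E\,w_j|w_j|\ge\mathbb EJ^2\ge(n_jt\kappa_j)^2$. ∎

## B. Proofs of the main results

### B.1. Immunity to heterogeneous corruption

*Proof of Proposition 1.* By antisymmetry, $h$ has mean zero under $P\times P$ and $Q\times Q$, and mean $-\Delta(h)$ under $Q\times P$. Its mean under $P_j\times Q_j$ is therefore
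$$\big((1-\alpha_j)(1-\beta_j)-\alpha_j\beta_j\big)\Delta(h)=\kappa_j\Delta(h).$$
This proves the first identity. The second follows from independence of the folds. ∎

*Proof of Proposition 2.* The first term of $\Phi(h)$ differs from $\sqrt{I_0}\,|\Delta(h)|$ by at most $S(v)$, whose mean is at most $C\sqrt d$.

For the second term, put
$$R=\sup_h|\langle a(h),b(h)\rangle|,\qquad S=\sup_h|\langle\theta,a(h)+b(h)\rangle|/\|\theta\|,$$
with $S=0$ if $\theta=0$. By Lemma 7, $\mathbb ES\le C\sqrt d$. Fix $h$ and suppress it from the notation. We have
$$\langle A,B\rangle-I\Delta^2=\Delta\langle\theta,a+b\rangle+\langle a,b\rangle.$$
Let $x=m+\langle A,B\rangle_+$, $y=m+I\Delta^2$ and $z=|\sqrt x-\sqrt y|$. Then
$$z\,(\sqrt x+\sqrt y)=|x-y|\le\sqrt I\,|\Delta|\,S+R.$$
The factor $\sqrt x+\sqrt y$ is at least each of $\sqrt I|\Delta|$, $\sqrt m$ and $z$. Hence $z\le S+R/\max\{\sqrt m,z\}$, which implies
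$$z\le S+\min\{R/\sqrt m,\ \sqrt R\}.$$
The right side does not depend on $h$. By Lemma 9, $\mathbb ER/\sqrt m\le C\sqrt d$ if $m\ge d$, and $\mathbb E\sqrt R\le C\sqrt d$ if $m<d$. This proves (4).

For $0\le t\le\delta$,
$$\varphi(\delta)-\varphi(t)=(\delta-t)\bigg(\sqrt{I_0}+\frac{I(\delta+t)}{\sqrt{m+I\delta^2}+\sqrt{m+It^2}}\bigg)\ge\frac{\delta-t}2\sqrt{n_{\rm eff}(\delta)}.\tag{8}$$
Since $\hat h$ maximises $\Phi$ and $\varphi$ is continuous, $\varphi(\Delta^*)-\varphi(|\Delta(\hat h)|)$ is at most twice the supremum in (4). Combining this with (8) and the trivial bound $\mathrm{regret}(\hat h)\le\Delta^*$ proves (5). ∎

*Proof of Corollary 3.* The left side is at most $2\Delta^*$, so only the second term of the minimum needs proof. Condition on the first two folds and let $t=|\Delta(\hat h)|$. Then
$$\Delta^*-\Delta(\sigma\hat h)=\mathrm{regret}(\hat h)+2t\cdot\mathbf 1\{\Delta(\sigma\hat h)<0\}.$$
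If $t\le\Delta^*/2$, the last term is at most $2\,\mathrm{regret}(\hat h)$.

Suppose instead that $t>\Delta^*/2$. The statistic (6) is odd in $\hat h$. So we may assume $\Delta(\hat h)=t$ and bound the probability that (6) is at most zero.

Let $U=\sum_jw_j|w_j|$. By Lemma 10, $\mathbb EU\ge It^2$ and $\operatorname{Var}U\le C(m+It^2)$. For $y\ge0$ and every real $x$,
$$|\chi(x)-\chi(y)|\le\frac{2|x-y|}{\sqrt{m+y}}.$$
For $x\ge0$ this is immediate. For $x<0$ it follows from $\chi(y)+\chi(|x|)\le2\chi(y+|x|)$. Therefore $\mathbb E|\chi(U)-\chi(\mathbb EU)|\le C$.

Also, $\langle v,w\rangle$ has mean $\sqrt{I_0}\,t$ and variance at most $1$. So (6) has mean absolute deviation at most $C$ from the number
$$\sqrt{I_0}\,t+\chi(\mathbb EU)\ \ge\ \varphi(t)-\varphi(0)\ \ge\ \tfrac t2\sqrt{n_{\rm eff}(t)}\ \ge\ \tfrac t4\sqrt{n_{\rm eff}(\Delta^*)}.$$
Markov's inequality gives $2t\,\mathbb P(\Delta(\sigma\hat h)<0)\le C/\sqrt{n_{\rm eff}(\Delta^*)}$. Now average over the first two folds and apply (5). ∎

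### B.2. Merged sources

*Proof of Proposition 4.* By Lemma 10, $\langle w,\theta\rangle$ has mean $tI$ and variance at most $I$. Likewise, $\|w\|^2$ has mean at most $m+It^2$ and variance at most $C(m+It^2)$. By Chebyshev's inequality, with probability at least $1-C/(It^2)$,
$$\langle w,\theta\rangle\ge tI/2\qquad\text{and}\qquad\|w\|^2\le2(m+It^2).$$
Since $\langle v,\theta\rangle=\sqrt{I_0}$ by assumption, on this event
$$\langle u,\theta\rangle\ge\sqrt{I_0}+\frac{tI}{\sqrt{8(m+It^2)}}\ge\sqrt{n_{\rm eff}(t)/8}>0.$$

Flipping the labels of a source gives a mutual contamination with reliability $-\kappa_j$. Mixing sources of base rate $1/2$ averages their noise rates. Put $Z=\sum_j|u_j|\sqrt{n_j}$. Then $D_u$ is a mutual contamination with $\kappa_u=\langle u,\theta\rangle/Z$, while $n_u=Z^2/\|u\|^2$. As $\|u\|\le2$,
$$n_u\kappa_u^2=\langle u,\theta\rangle^2/\|u\|^2\ge n_{\rm eff}(t)/32.$$

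At corrupted base rate $1/2$, Proposition 2 and Corollary 4 of Menon et al. (2015) state that $2\,\mathrm{regret}^D_{\rm BER}(f)$ and $\mathrm{regret}^D_{\rm AUC}(s)$ are both at most
$$\frac4{\kappa_u}\sqrt{\frac{2\,\mathrm{regret}^{D_u}_\ell(s)}\lambda}.$$
Substituting the bound on $\kappa_u$ completes the proof. ∎

### B.3. Lower bounds

*Proof of Proposition 5.*

**Step 1: clean distributions.** Let $k=\lfloor V/2\rfloor-1\ge V/5$. From the $V$ given points, choose distinct points $x_l^\pm$ for $0\le l\le k$. Let $M$ put mass $1/4$ on each of $x_0^\pm$, and mass $1/(4k)$ on each of the others. For $0<\varepsilon\le\delta/2$ and $\omega\in\{\pm1\}^k$, define
$$g(x_0^\pm)=\pm\delta/2,\qquad g(x_l^\pm)=\pm\omega_l\varepsilon\quad(l\ge1),\qquad P=(1+g)M,\qquad Q=(1-g)M.$$
Then
$$\Delta(h_f)=\int fg\,dM,\qquad\Delta(h_s)=\iint h_s(x,x')\big(g(x)-g(x')\big)\,dM\,dM.$$
By the assumption on $\mathcal H$, the value $\Delta^*$ equals $\int|g|\,dM$ for classifiers and $\iint|g(x)-g(x')|\,dM\,dM$ for scorers. Both lie in $[\delta/4,\delta]$.

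**Step 2: small regret reveals $\omega$.** From the learner's output $h$, set $\hat\omega_l=1$ if $h(x_0^+,x_0^-)\,h(x_l^+,x_l^-)>0$, and $\hat\omega_l=-1$ otherwise. Let $H$ be the fraction of indices with $\hat\omega_l\ne\omega_l$. We claim that
$$\mathrm{regret}(h)\ge\varepsilon H^2/8.\tag{9}$$
Both sides are unchanged by negating $h$, so assume $\Delta(h)\ge0$.

If $h(x_0^+,x_0^-)\le0$, these two points alone contribute regret at least $\delta/8$, which proves (9). Otherwise, let $p_l$ and $q_l$ be the points of $\{x_l^\pm\}$ at which $g=\varepsilon$ and $g=-\varepsilon$ respectively. Every wrong index has $h(p_l,q_l)\le0$.

For a classifier, one of $p_l,q_l$ is then misclassified. So the regret is at least $\varepsilon H/2$.

For a scorer, any two wrong indices $l,l'$ satisfy $s(p_l)+s(p_{l'})\le s(q_l)+s(q_{l'})$. Hence $s(p_l)\le s(q_{l'})$ or $s(p_{l'})\le s(q_l)$. So at least $(kH)^2/2$ ordered pairs $(l,l')$ have $s(p_l)\le s(q_{l'})$. Each contributes at least $4\varepsilon/(4k)^2$ to the regret, which proves (9).

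**Step 3: reduction to a prior on reliabilities.** Draw $\omega$ uniformly. Independently, draw the $\kappa_j$ i.i.d. from a prior, and set $\alpha_j=\beta_j=(1-\kappa_j)/2$. Let $\mathbb P_\omega$ be the law of the data given $\omega$.

Say that the prior has *cost* $\Gamma$ if the following two conditions hold:

- the profile satisfies (7) with probability at least $7/8$;
- $\mathrm{KL}(\mathbb P_\omega\,\|\,\mathbb P_{\omega'})\le C\varepsilon^2\Gamma/k$ whenever $\omega,\omega'$ differ in one coordinate.

Given such a prior, take $\varepsilon=c\min\{\delta,\sqrt{k/\Gamma}\}$, with $c$ small enough that these divergences are at most $1/8$. By Pinsker's inequality, the total variation distances are at most $1/4$. So each $\hat\omega_l$ errs with probability at least $3/8$.

Let $E$ be the event that (7) holds. Then $\mathbb E[H\mathbf 1_E]\ge3/8-1/8=1/4$. By (9) and Jensen's inequality,
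$$\mathbb E[\mathrm{regret}(h)\mathbf 1_E]\ge\varepsilon/128.$$
Hence some $\omega$ and some profile satisfying (7) give expected regret at least $\varepsilon/128$.

For (i) and (ii), it now suffices to find a prior of cost at most $C(n_{\rm eff}(\delta)+\delta^{-2})$. The term $\delta^{-2}$ is harmless because $\sqrt{k\delta^2}\ge\delta$.

**Step 4: a constant profile.** A source gives $r=6n$ instances $x_i$ with fixed labels $y_i$. Given $\kappa$, their density with respect to $M^r$ is $\prod_i(1+\kappa y_ig(x_i))$. For neighbouring $\omega,\omega'$, with functions $g,g'$, put
$$s_0=\int g^2\,dM=\int g'^2\,dM\le\delta^2/4,\qquad s_1=\int gg'\,dM.$$
Then $|s_1|\le s_0$ and $s_0-s_1=\varepsilon^2/k$.

Take $\kappa\equiv\nu$, which satisfies (7). The density of each instance is at least $1/2$. Bounding KL by $\chi^2$, each instance contributes at most $2\nu^2\int(g-g')^2\,dM=4\nu^2\varepsilon^2/k$. So this prior has cost $I$. Since it is deterministic, this proves (iii).

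We also have $I\le C(n_{\rm eff}(\delta)+\delta^{-2})$ in each of the following cases:

- $\mu\ge\nu/100$, since then $I\le10^4I_0$;
- $n\nu^2\delta^2\ge1/100$, since then $I\delta^2\ge m/100$;
- $m\le200$, since then $I\delta^2\le1$ or $I\delta^2\ge m/200$.

For (i) and (ii), we may therefore assume
$$\mu<\nu/100,\qquad n\nu^2\delta^2<1/100,\qquad m>200.\tag{10}$$
Under (10), $n_{\rm eff}(\delta)\ge I_0+mn^2\delta^2\nu^4/2$.

**Step 5: a divergence bound for random profiles.** Let $L_g=\mathbb E_\kappa\prod_i(1+\kappa y_ig(x_i))$. Suppose that $|\kappa|\le\kappa_0$ with $n\kappa_0^2\delta^2\le1$, and that $L_g\ge1/4$ for every $\omega$. Since $g$ and $g'$ have mean zero,
$$\int L_gL_{g'}\,dM^r=\sum_{l=0}^r\binom rl(\mathbb E\kappa^l)^2s_1^l.$$
The same formula with $s_0$ in place of $s_1$ gives $\int L_g^2\,dM^r$ and $\int L_{g'}^2\,dM^r$. The divergence contributed by one source is thus at most
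$$\begin{aligned}4\int(L_g-L_{g'})^2\,dM^r&=8\sum_{l\ge1}\binom rl(\mathbb E\kappa^l)^2(s_0^l-s_1^l)\\&\le\frac{8\varepsilon^2}k\sum_{l\ge1}\frac{r^ls_0^{l-1}}{(l-1)!}(\mathbb E\kappa^l)^2\\&\le\frac{8\varepsilon^2}k\Big(r(\mathbb E\kappa)^2+e^{3/2}r^2s_0(\mathbb E\kappa^2)^2\Big).\end{aligned}$$
The last line uses $|\mathbb E\kappa^l|\le\kappa_0^{l-2}\,\mathbb E\kappa^2$ for $l\ge2$, together with $rs_0\kappa_0^2\le3/2$. The sources are independent given $\omega$, so the divergence condition of Step 3 holds with
$$\Gamma=mn(\mathbb E\kappa)^2+mn^2\delta^2(\mathbb E\kappa^2)^2.\tag{11}$$

**Step 6: proof of (i).** Let $\kappa\in\{\pm\nu\}$ have mean $\mu+3\nu/\sqrt m$, which is at most $\nu/2$ by (10). By Chebyshev's inequality, (7) fails with probability at most $1/9$. Each sign has probability at least $1/4$, so the AM–GM inequality gives
$$L_g\ge\tfrac12\prod_i\big(1-\nu^2g(x_i)^2\big)^{1/2}\ge\tfrac12e^{-r\nu^2\delta^2/4}\ge\tfrac14.$$
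Step 5 applies with $\kappa_0=\nu$, and
$$\Gamma\le2I_0+18n\nu^2+mn^2\delta^2\nu^4\le C\big(n_{\rm eff}(\delta)+\delta^{-2}\big).$$

**Step 7: proof of (ii).** Put
$$\kappa_0=\min\{1,(n\delta^2)^{-1/2}\},\qquad\tau=\max\{\mu/\kappa_0,\ \nu^2/\kappa_0^2,\ 1/m\}.$$
By (10) and $\nu^2\le\mu$, we have $\tau\le1/100$. Let $\kappa=\kappa_0$ with probability $16\tau$, and $\kappa=0$ otherwise. Then $L_g\ge1-16\tau\ge1/4$.

Condition (7) holds whenever at least $m\tau$ sources have $\kappa_j\ne0$. By Chebyshev's inequality, this fails with probability at most $16/(225m\tau)<1/8$. Finally, (11) gives
$$\Gamma\le512\,mn\kappa_0^2\tau^2=512\max\{I_0,\ mn\nu^4,\ mn^2\delta^2\nu^4,\ n\kappa_0^2/m\}.$$
Since $\nu^4\le\mu^2$ and $n\kappa_0^2\le\delta^{-2}$, this is at most $C(n_{\rm eff}(\delta)+\delta^{-2})$.

**Step 8: proof of (iv).** Take $\varepsilon=\delta/2$, and draw all the $\alpha_j$ and $\beta_j$ independently and uniformly from $\{0,1\}$. The single pair from each source then has law $M\times M$, whatever $\omega$ is. Hence $\mathbb EH=1/2$.

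Also, $\sum_j\kappa_j^2\sim\mathrm{Bin}(m,1/2)$, which is below $m/4$ with probability at most $4/m\le1/8$. The argument of Step 3, with $E=\{\sum_j\kappa_j^2\ge m/4\}$, gives expected regret at least $\delta/256$. ∎

*Proof of Corollary 6.* For known rates, combine the oracle of §2.3 with Proposition 5(iii) at $\delta=1$.

For unknown rates, Propositions 2 and 5 show that the minimax regret has the order of
$$\sup_{0<\delta\le1}\ \min\bigg\{\delta,\ \sqrt{\frac V{I_0}},\ \sqrt{\frac VI}+\frac{\sqrt{Vm}}{I\delta}\bigg\}.$$
Let $\delta_0=\sqrt{(V+\sqrt{Vm})/I}$. The third entry is at most $2\delta_0$ when $\delta\ge\delta_0$, and at least $\delta_0$ when $\delta\le\delta_0$. So the supremum is within a factor $2$ of $\min\{1,\sqrt{V/I_0},\delta_0\}$. The claim without reversed sources follows in the same way from Proposition 5(ii). ∎
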